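# ON THE NUMBER OF GRADIENTS NEEDED TO FIND A STATIONARY POINT IN A MINIMAX PROBLEM

Claude

*Autonomous unpublished manuscript*

UDC 519.8

MATHEMATICS

**Abstract.** We seek a $\rho$-stationary point of the maximum of $N$ nonconvex functions with $L$-Lipschitz gradients and initial gap $\Delta$. One oracle call returns all function values and one chosen gradient. A randomized method finds such a point in $O(N+N^{2/3}L\Delta/\rho^2)$ expected calls. It also handles smooth inequality constraints, with stationarity in the Fritz John sense. For unconstrained problems of sufficiently large dimension, with $L\Delta/\rho^2$ above an absolute constant, the bound is optimal up to a constant factor. In the same setting the complexity rises to $\Theta(NL\Delta/\rho^2)$ if the method is deterministic, or if a call returns the value of the chosen function only.

**1°.** Consider the function

$$\varphi(X)=\max_{1\le i\le N}f_i(X)$$

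on the set

$$\Omega=\{X\in S\mid h_j(X)\le 0,\ j=1,\dots,N_1\}.$$

Here $S$ is a known closed convex subset of the Euclidean space $E_n$, and the gradients of $f_i,h_j$ are Lipschitz on $S$ with a known constant $L$. We assume neither convexity of these functions nor a bound on their gradients. A point $X_0\in\Omega$ with $\varphi(X_0)-\inf_\Omega\varphi\le\Delta$ is given. The problem is *unconstrained* if $S=E_n$ and $N_1=0$.

Fix $\rho>0$ and put

$$M=N+N_1,\qquad r=\rho/L,\qquad A=L\Delta/\rho^2 .$$

With a point $X\in\Omega$ associate the functions $F_i=f_i-\varphi(X)$ for $i\le N$ and $F_{N+j}=h_j$, and set

$$\Psi(Z)=\max_{i\le M}F_i(Z),\qquad \ell(Z)=\max_{i\le M}\,[F_i(X)+(\nabla F_i(X),Z-X)].$$

Thus $\Psi(X)=\ell(X)=0$. We call $X$ **$\rho$-stationary** if

$$\ell(Z)\ge-\rho r\quad\text{for all } Z\in S,\ \|Z-X\|\le r. \tag{1}$$

This relaxes the necessary condition for a minimax used by Dem'yanov ($^{1}$). The constraints enter as in ($^{2}$); the role of Slater's condition is explained in Remark 1.

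In the unconstrained case, let $d_\varepsilon(X)$ be the distance from the origin to the convex hull of the gradients $\nabla f_i(X)$ with $f_i(X)\ge\varphi(X)-\varepsilon$, and write $d=d_0$. The method of ($^{1}$) is governed by this quantity. The inequality $d_\varepsilon(X)\le\rho/2$ with $\varepsilon=\rho r/2$ implies (1). In the other direction we have the following standard fact.

**Lemma 1.** *If $X$ is $\rho$-stationary in an unconstrained problem, there is a point $Y$ with $\|Y-X\|\le r$ and $d(Y)\le2\rho$.*

**Proof.** The function $\varphi(Z)+L\|Z-X\|^2$ is $L$-strongly convex. Let $Y$ be its minimizer and $u=\|Y-X\|$. Then $d(Y)\le2Lu$ and $\varphi(Y)-\varphi(X)\le-\frac32Lu^2$. If $u>r$, then (1) and the convexity of $\ell$ give $\varphi(Y)-\varphi(X)\ge-\rho u-\frac12Lu^2$. Hence $u\le r$, a contradiction. ∎

The method of ($^{1}$) evaluates every function but differentiates only some of them. We ask how much can be saved in this way. A **call** specifies a point of $S$ and an index. It returns the values of all $M$ functions and the gradient of the specified one. For $n\ge M$, the values take no more room than the gradient. A **weak call** returns the value and gradient of the specified function only. Other computations are not counted.

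The linearization method ($^{2-5}$) needs at most $M(1+2A)$ weak calls. Indeed, if $Z$ violates (1), then $\Psi(Z)\le-\rho^2/(2L)$, so passing to $Z$ preserves feasibility and lowers $\varphi$ by at least $\rho^2/(2L)$. We know of no earlier bound with a better dependence on $M$ under our assumptions.

The subgradient method ($^{6}$) has a bound independent of $N$, but it is of order $\rho^{-4}$ and involves the size of the gradients. The bundle method of ($^{7}$) has order $\rho^{-2}$, with a factor depending on the number of pieces. Convex $f_i$ are treated in ($^{8,9}$), and lower bounds for other nonconvex-concave models appear in ($^{10}$). For the *mean* of $N$ functions, the bound $O(N+N^{2/3}A)$ of ($^{11}$) was improved to $O(N+N^{1/2}A)$ in ($^{12}$).

We show that for the maximum the exponent $2/3$ is attainable and cannot be improved. For unconstrained problems, with $A$ above an absolute constant and $n$ sufficiently large, Theorems 1–3 and the linearization bound give the following complexities, up to absolute constant factors.

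| | Deterministic methods | Randomized methods |
|---|---|---|
| Weak calls | $NA$ | $NA$ |
| Calls | $NA$ | $N+N^{2/3}A$ |

**2°.** Our method linearizes with current values and old gradients. It corrects the result with one new gradient, drawn according to the multipliers of the linearized problem. Correcting stored gradients is the idea of variance reduction ($^{11,13}$), and sampling by dual weights is familiar from matrix games ($^{14}$).

Put

$$K=\lfloor M^{1/3}\rfloor,\qquad a=\frac{\rho}{5L},\qquad \eta=\frac1{5LK^2}.$$

*Cycle.* Compute and store all gradients $g_1,\dots,g_M$ at the current point. Perform $K$ steps as described below. Choose one of these steps uniformly at random, and test (1) at its starting point, using $M$ calls. If (1) holds, output that point and stop. Otherwise begin a new cycle where the last step ended.

*Step.* Let $X\in\Omega$ be the current point, and let $F_i,\Psi$ be its associated functions. Put $B=\{Z\in S\mid\|Z-X\|\le a\}$. Starting with $Z=X$, repeat the following trial at most $5K^2$ times.

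1. Put $m_i(W)=F_i(Z)+(g_i,W-Z)$ and find a saddle point $(Y,\lambda)$ of
$$\min_{W\in B}\ \max_{\lambda_i\ge0,\ \sum\lambda_i=1}\Big\{\sum_i\lambda_im_i(W)+\frac{\|W-Z\|^2}{2\eta}\Big\}. \tag{2}$$
2. If $\Psi(Y)\le-La^2$, end the step *successfully*, with $Y$ as the new current point.
3. Otherwise draw an index $I$ with distribution $\lambda$. Replace $Z$ by the projection $Z'$ of $Y-\eta(\nabla F_I(Z)-g_I)$ onto $B$.

If all the trials fail, the current point remains $X$. A successful step stays in $\Omega$ and lowers $\varphi$ by at least $\rho^2/(25L)$.

**Lemma 2.** *A step starting at a point that is not $\rho$-stationary succeeds with conditional probability at least $1/2$.*

**Proof.** Every point of $B$ is within distance $Ka$ of the point where the cycle began. Therefore

$$\|\nabla F_i(W)-g_i\|\le\delta:=LKa\qquad(W\in B). \tag{3}$$

Take a point violating (1), and let $Z^*$ lie one fifth of the way from $X$ to it. Then $Z^*\in B$ and $\ell(Z^*)\le-5La^2$, so $\Psi(Z^*)\le-\frac92La^2$.

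Consider a failed trial. Put $e_i=\nabla F_i(Z)-g_i$, $\bar e=\sum\lambda_ie_i$ and $u=\|Y-Z\|$. Strong convexity in (2) gives

$$\max_im_i(Y)+\frac{u^2+\|Y-Z^*\|^2}{2\eta}\le\sum_i\lambda_im_i(Z^*)+\frac{\|Z-Z^*\|^2}{2\eta}.$$

By (3), $\max_im_i(Y)\ge\Psi(Y)-\delta u$. Since $\|Z-Z^*\|\le2a$, smoothness gives

$$\sum_i\lambda_im_i(Z^*)\le\Psi(Z^*)+2La^2-(\bar e,Z^*-Z).$$

Averaging over $I$, we also have

$$\mathbf E\|Z'-Z^*\|^2\le\|Y-Z^*\|^2-2\eta(\bar e,Y-Z^*)+\eta^2\delta^2.$$

When these inequalities are combined, the terms containing $\bar e$ reduce to $-(\bar e,Y-Z)\le\delta u$. Thus

$$\frac{\mathbf E\|Z'-Z^*\|^2-\|Z-Z^*\|^2}{2\eta}\le\Psi(Z^*)-\Psi(Y)+2La^2+\Big(2\delta u-\frac{u^2}{2\eta}+\frac{\eta\delta^2}2\Big).$$

The last bracket is at most $\frac52\eta\delta^2=\frac12La^2$. Since the trial failed, $\Psi(Y)>-La^2$. The right side is therefore at most $-La^2$.

Whether a trial fails is decided before $I$ is drawn. So each failed trial lowers $\|Z-Z^*\|^2$, in conditional expectation, by at least $2a^2/(5K^2)$. Initially this quantity is at most $a^2$. The expected number of failed trials is thus at most $5K^2/2$, and Markov's inequality proves the lemma. ∎

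**Theorem 1.** *Under the assumptions of 1°, the method stops with probability one, and its output is a $\rho$-stationary point of $\Omega$. The expected number of calls is at most*

$$17M+1700\,M^{2/3}\,\frac{L\Delta}{\rho^2}.$$

**Proof.** There are at most $25A$ successful steps. By Lemma 2, the expected number of steps starting at points that violate (1) is at most $50A$.

If $k$ steps of a cycle start at points satisfying (1), its final test stops the method with conditional probability $k/K$. The method stops at most once, so the expected total number of such steps is at most $K$.

Hence the expected number of cycles is at most $1+50A/K$. A trial takes at most three calls, so a cycle takes at most $2M+15K^3\le17M$. It remains to use $K\ge M^{1/3}/2$. ∎

**3°.** We turn to lower bounds. A maximum of $K^2$ linear functions with orthogonal gradients of length $K$ has slope at least $1$, but a descent direction can be found only after many of these gradients have been seen ($^{15}$). We place such an obstacle, called a *gate*, at every link of a chain of the kind used in ($^{16}$).

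The difficulty is that the same functions must serve many links. With bounded curvature, a gradient of length $K$ can be replaced by an orthogonal one only over a distance of order $K$. We add a coordinate $t$ that advances with the chain and supplies this distance. About $K$ groups of $K^2$ functions can then be used in rotation.

Fix a smooth nondecreasing function $\theta$ with $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[1,\infty)$ and $\theta'\le2$. Put

$$\psi(u)=\theta(u-1),\qquad b(u)=\theta(2-|u|),$$
$$\beta(u)=\theta(u+1)-\theta(u),\qquad P(u)=\tfrac12\max(0,-1-u)^2 .$$

The function $\beta$ is nonnegative, vanishes outside $(-1,1)$, and satisfies $\sum_{s\in\mathbb Z}\beta(u-s)=1$ and $\int\beta=1$.

Let $T\ge1$ and $K\ge2$ be integers. The variable is $x=(t,w,y)$, with coordinates $w_s$ and $y_{si}$ for $1\le s\le T$, $1\le i\le K^2$. By convention, $w_s=3$ for $s\le0$ and $w_s=0$ for $s>T$. Define

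$$p_s=K^{-2}\sum_i\psi(Ky_{si}),\qquad c_s=\psi(w_{s-1})\psi(2p_s)+\psi(w_{s+1}),$$

$$J=\int_0^t\Big[1-2\sum_{s\in\mathbb Z}\beta(v-s)\,\theta(w_s-2)\Big]dv,$$

$$H=J+\sum_{s=1}^T\Big[P(w_s)+K^{-2}\sum_iP(Ky_{si})-c_s\,(2+\arctan w_s)\Big].$$

The gate at stage $s$ consists of the terms

$$G_{si}=4b(t-s)-K^2\,b\Big(\frac{t-s}{2K}\Big)\arctan\frac{y_{si}}K .$$

The term $G_{si}$ and its gradient vanish for $|t-s|\ge4K$.

An *allocation* assigns each pair $(s,i)$ to one index $l\in\{2,\dots,N\}$, in such a way that distinct pairs assigned to the same index have stages at least $8K$ apart. Given an allocation, set

$$f_1=H,\qquad f_l=H-2+\sum_{(s,i)\text{ assigned to }l}G_{si}\quad(l\ge2). \tag{4}$$

At any point, at most one term of the last sum has a nonzero value or gradient. Using one index for each pair $(s\bmod 8K,\ i)$ shows that an allocation exists whenever

$$N\ge1+\min(T,8K)\,K^2. \tag{5}$$

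**Lemma 3.** *For every allocation, the functions (4) have the following properties.*

*(a) Their gradients are Lipschitz with an absolute constant, and $\varphi(0)-\inf\varphi\le12T$.*

*(b) For some $D=D(T,K)\ge1$ and all $x,l$, we have $\|\nabla f_l(x)\|\le D+\|x\|$ and $(\nabla f_l(x),x)\ge-D$.*

*(c) If $w_T<3$, then $d(x)\ge1/50$.*

**Proof.** (a) Each $p_s$, its gradient and its Hessian are bounded in norm by absolute constants. The same then holds for $c_s(2+\arctan w_s)$, and each variable occurs in at most three of these terms. The terms containing $P$ are separable, with 1-Lipschitz derivatives.

The Hessian of $J$ has bounded entries, and at most four of its off-diagonal entries are nonzero. In the second term of $G_{si}$, each differentiation contributes a factor $O(1/K)$, so the Hessian of $G_{si}$ is bounded. This proves the first assertion.

Next, $|\partial_tJ|\le1$, with $\partial_tJ=-1$ for $t\le0$ and $\partial_tJ=1$ for $t\ge T+1$. Thus $J\ge-T-1$ and $\varphi\ge H\ge-9T-1$. Also $\varphi(0)\le2$.

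(b) The terms containing $P$ have a total gradient of norm at most $\|x\|$, whose scalar product with $x$ is nonnegative. All the other terms have bounded gradients. Their partial derivatives in $w_s$ and $y_{si}$ remain bounded after multiplication by the corresponding coordinate. Finally, $t\,\partial_tf_l=|t|$ outside a bounded interval of $t$.

(c) Suppose that a convex combination $V$ of active gradients has $\|V\|<1/50$. Every summand of $H$, and every $G_{si}$, is nonincreasing in all coordinates of $w$ and $y$. Their contributions to the components $V_s$ and $V_{si}$ of $V$ along these coordinates therefore cannot cancel. In particular,

$$\max(0,-1-w_s)+\frac{c_s}{1+w_s^2}\le|V_s|,\qquad\max(0,-y_{si}-1/K)\le|V_{si}|. \tag{6}$$

Hence $w_s>-2$ and $y_{si}>-1$.

We first show that the gates carry little weight in $V$. An active $f_l$ with $l\ge2$ contains exactly one term with $G_{si}\ge2$. Denote the weight of this function by $\lambda_{si}$. There are two cases.

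*Case $|t-s|<2$.* Here $b((t-s)/(2K))=1$ and $\arctan(y_{si}/K)\le2/K^2\le\frac12$, so $|y_{si}|\le K$. Thus $-\partial G_{si}/\partial y_{si}\ge K/2$, and $\lambda_{si}\le2|V_{si}|/K$. There are at most $4K^2$ such pairs, so their total weight is at most $4\|V\|$. Also $|\partial_tG_{si}|\le8$.

*Case $|t-s|\ge2$.* Here $y_{si}<0$ and $K\,b((t-s)/(2K))\,|y_{si}|\ge2$. It follows that $-\partial G_{si}/\partial y_{si}\ge1/|y_{si}|$ and $|y_{si}|\ge2/K$. By (6), $|y_{si}|\le2|V_{si}|$, so $\lambda_{si}\le2V_{si}^2$. The total weight of these pairs is at most $2\|V\|^2\le\|V\|$. Also $|\partial_tG_{si}|\le|y_{si}|\le1$.

The combined weight is at most $5\|V\|<1$. So $f_1$ is active, and we obtain

$$G_{si}\le2\ \text{ for all }s,i,\qquad|\partial_tJ|\le\|V\|+8\cdot5\|V\|<1. \tag{7}$$

By (6), $w_s<3$ implies $c_s<1$, which implies $w_{s+1}<2$. Let $j\le T$ be the first positive index with $w_j<3$. Then $\theta(w_s-2)$ equals $1$ for $s<j$ and $0$ for $s>j$. Consequently $\partial_tJ=-1$ if $t\le j-1$, and $\partial_tJ=1$ if $t\ge j+1$. By (7), $|t-j|<1$.

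Now (7) gives $4-K^2\arctan(y_{ji}/K)\le2$, so $Ky_{ji}\ge2$ for every $i$. Thus $p_j=1$. As $w_{j-1}\ge3$, we get $c_j\ge1$, a contradiction. ∎

**4°.** Say that a method *succeeds* on an unconstrained problem if its output is within distance $\rho/L$ of a point $Y$ with $d(Y)\le2\rho$. By Lemma 1, every $\rho$-stationary output is a success. No restriction is placed on the points at which calls are made.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $N\ge1$ and $A\ge C$, and let $n$ be sufficiently large in terms of $N$ and $A$. For every randomized method making at most*

$$c\,(N+N^{2/3}A)$$

*calls, there is an unconstrained problem with parameters $N,L,\Delta$ on which it succeeds with probability at most $1/4$.*

**Proof.** Fix $T$, $K$ and an allocation. We hide the coordinates of (4) by a random embedding, following the approach of ($^{16}$).

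*The embedding.* Let $m=1+T+TK^2$. Let $U$ be an $n\times m$ matrix with independent centered Gaussian entries of variance $1/n$. Put $R=300D$ and

$$q(u)=\int_0^u[1-\theta(v-4)]\,dv,\qquad\sigma(X)=R\,q(\|X\|/R)\frac X{\|X\|},\qquad\sigma(0)=0.$$

The map $\sigma$ is 1-Lipschitz, is the identity for $\|X\|\le4R$, and has norm at most $5R$. Its Jacobian is Lipschitz with constant $O(1/R)$, independently of $n$. Define

$$\hat f_l(X)=f_l(x)+4\max(0,\|X\|-R)^2,\qquad x=U^{\mathsf T}\sigma(X),$$

and take $X_0=0$.

Call $U$ *regular* if its singular values lie in $[1/2,2]$. For large $n$ this has probability at least $19/20$. For regular $U$, Lemma 3(a),(b) and the chain rule show that the gradients $\nabla\hat f_l$ are Lipschitz with an absolute constant $L_0\ge1$. The initial gap is at most $12T$.

Let $\hat d$ be the quantity $d$ for the functions $\hat f_l$. We claim that, for regular $U$,

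$$w_T<3\quad\Longrightarrow\quad\hat d(X)\ge1/300. \tag{8}$$

If $\|X\|\ge4R$, the common last term of the $\hat f_l$ has a gradient of norm at least $6\|X\|$. The first term has a gradient of norm at most $2D+4\|X\|$. So (8) holds there.

If $\|X\|<4R$, a convex combination of active gradients has the form $UV+\gamma X$. Here $V$ is such a combination for (4), $\gamma\ge0$, and $\gamma=0$ unless $\|X\|>R$. Suppose that its norm is less than $1/300$. Taking the scalar product with $X$ and using Lemma 3(b), we get $\gamma\|X\|\le1/300+D/R=2/300$. Then $\|UV\|<1/100$ and $\|V\|<1/50$, contrary to Lemma 3(c). This proves (8).

*The information in a call.* Now let $U$ have its unconditioned distribution. Fix the random choices of the method, and suppose that it makes at most $Q$ calls on every input. We classify the coordinates of $x$ as open or hidden. Initially only $t$ is open, and its column of $U$ is recorded. At a call $(X,l)$ we do the following.

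1. Extend an orthonormal basis of the span of the previous vectors $\sigma(X)$ so that it also spans the new one. Record the scalar products of the added basis vector, if any, with all columns of $U$. This determines $x$.
2. Open each coordinate in which $\nabla f_l(x)$ is nonzero, and record its entire column.

The record determines the answer to the call. We also apply operation 1 to the output.

Every recorded item is a linear measurement of one column, chosen on the basis of earlier items. Conditionally on the record, a hidden column therefore retains its original Gaussian distribution on the orthogonal complement of the basis. Each new scalar product with a hidden column thus has mean $0$ and variance $1/n$.

There are at most $m(Q+1)$ such products. By Chebyshev's inequality, for large $n$ all of them have modulus at most $(5RK\sqrt{Q+1})^{-1}$, with probability at least $19/20$. In that event,

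$$\text{every hidden coordinate has modulus at most }1/K\text{ at each call and at the output.} \tag{9}$$

Assume (9). The derivative of $H$ in a hidden $y_{si}$ is zero. Such a coordinate can be opened only by a gate term of the chosen function. Hence each call opens at most one coordinate of $y$.

The derivative in a hidden $w_s$ is $-c_s/(1+w_s^2)$. If the open coordinates of $w$ are $w_1,\dots,w_j$, then $c_s=0$ for $s>j+1$. Moreover, $c_{j+1}\ne0$ requires $p_{j+1}>1/2$, so more than $K^2/2$ coordinates $y_{j+1,i}$ must already be open. By induction the $w_s$ are opened in order, and $w_T$ is still hidden if $Q\le TK^2/2$.

For such $Q$ and regular $U$, we have $w_T\le2$ at every point within distance $1/2$ of the output. By (8), $\hat d\ge1/300$ at all these points. Conditionally on regularity, (9) fails with probability at most $1/19$. Averaging over the random choices of the method, we find a fixed regular $U$ for which the conclusion holds with probability at least $3/4$.

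*Scaling.* Replace $\hat f_l(X)$ by $(L\kappa^2/L_0)\hat f_l(X/\kappa)$, where $\kappa=900L_0\rho/L$. The gradients become $L$-Lipschitz. The slope bound becomes $3\rho$, and it holds within distance $\kappa/2\ge\rho/L$ of the output. The gap is at most $\Delta$ whenever $T\le c_0A$, for an absolute $c_0>0$.

Let $N\ge65$. Both of the following choices satisfy (5):

$$T=\lfloor c_0A\rfloor,\quad K=\Big\lfloor\Big(\frac{N-1}8\Big)^{1/3}\Big\rfloor;\qquad\qquad T=1,\quad K=\lfloor\sqrt{N-1}\rfloor.$$

They give lower bounds $TK^2/2$ of orders $N^{2/3}A$ and $N$, respectively. The larger of the two proves the theorem.

For $N<65$, omit $y$, replace $\psi(2p_s)$ by $1$, and take all $f_l=H$. Lemma 3(a),(b) are unchanged, and (c) follows from (6) at the first $j$ with $w_j<3$. Each call opens at most one $w_s$, so $T-1$ calls do not suffice. This gives the required order $A$. ∎

**5°.** The saving in Theorem 1 depends on both the random choices and the full vector of values. In the next proof, part (a) adapts the resisting oracle of ($^{17}$). Part (b) hides information in randomly chosen functions, as in ($^{8}$).

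**Theorem 3.** *There are absolute constants $c,C>0$ such that, for $N\ge1$, $A\ge C$ and sufficiently large $n$, the following statements hold for unconstrained problems with parameters $N,L,\Delta$.*

*(a) Every deterministic method making at most $cNA$ calls fails on some problem.*

*(b) Every randomized method making at most $cNA$ weak calls succeeds with probability at most $1/4$ on some problem.*

**Proof.** By Theorem 2 we may assume $N\ge65$.

(a) Take sets $I_1,\dots,I_T\subset\{1,\dots,N\}$, each of size at least $N/2$, and orthonormal vectors $v_1,\dots,v_T$ in $E_{n-N}$. For $X=(u,Z)\in E_N\times E_{n-N}$, put $w_s=(v_s,Z)$, $w_0=3$ and $\bar u=N^{-1}\sum u_i$. Define

$$f_i(X)=\sqrt N(u_i-\bar u)+\sum_{s=1}^T\Big[P(w_s)-\psi(w_{s-1})\big(2+\mathbf 1_{i\in I_s}\arctan w_s\big)\Big].$$

The gradients are Lipschitz with an absolute constant. Since the maximum is at least the mean, the gap at the origin is at most $4T$.

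We claim that $w_T<2$ implies $d(X)\ge1/20$. Suppose that a convex combination $V=\sum\lambda_i\nabla f_i$ has smaller norm. Its $u$-component gives $\sum_i|\lambda_i-1/N|<1/20$, so every $I_s$ has weight at least $9/20$. Let $j$ be the first index with $w_j<2$. All summands are nonincreasing in $w$, so $w_j>-2$ and the $w_j$-component of $V$ has modulus at least $\frac9{20}\cdot\frac15>\frac1{20}$. This contradiction proves the claim.

Divide the calls into $T$ phases of $\lfloor N/2\rfloor$ calls each. In phase $s$, answer as if $w_s=\dots=w_T=0$ and the requested index were outside $I_s$. These answers depend only on the sets and vectors with numbers less than $s$.

At the end of the phase, let $I_s$ consist of the indices not requested during it. Choose $v_s$ orthogonal to the earlier vectors and to the $Z$-components of all points queried so far. Choose $v_T$ orthogonal to the $Z$-component of the output as well. All the answers are then correct, and $w_T=0$ at the output. Scaling as in Theorem 2, with $T$ of order $A$, proves (a).

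(b) Use (4) with $K=2$. Give each of the 64 classes $(s\bmod16,\ i)$ its own pool of $k=\lfloor(N-1)/64\rfloor$ indices. Assign each pair $(s,i)$ independently and uniformly to an index of its pool. This is an allocation. Embed the resulting functions as in Theorem 2.

Condition on $U$ and on the random choices of the method. The answer to a weak call $(X,l)$ depends on the allocation through at most one test. The test asks whether the pair $(s,i)$ of the relevant class with $|t-s|<8$ is assigned to $l$. Call a pair *found* once one of its tests is positive.

For a pair not yet found and tested fewer than $k/2$ times, the next test is positive with probability at most $2/k$. In $Q$ calls, at most $2Q/k$ pairs are tested $k/2$ times or more. So the expected number of pairs found is at most $4Q/k$. If $Q\le kT/20$, the probability of finding more than $2T$ pairs is at most $1/10$.

The probability estimate for (9) holds for each fixed allocation. Under (9), $y_{si}$ can be opened only if its pair is found, and opening $w_T$ requires more than $2T$ such coordinates. After scaling, the probability of success given that $U$ is regular is therefore at most

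$$\Big(\frac1{20}+\frac1{10}\Big)\Big/\frac{19}{20}<\frac14.$$

Take $T=\lfloor c_0A\rfloor$, and fix a regular $U$ and an allocation by averaging. This proves (b). ∎

**Remark 1.** For $S=E_n$, the minimax theorem shows that (1) is equivalent to the existence of weights $\lambda_i,\alpha_j\ge0$, with total sum $1$, such that at $X$

$$\sum\lambda_i(\varphi-f_i)-\sum\alpha_jh_j+r\Big\|\sum\lambda_i\nabla f_i+\sum\alpha_j\nabla h_j\Big\|\le\rho r. \tag{10}$$

Suppose, as in ($^{1}$), that the $h_j$ are convex and that $h_j(X^\circ)\le-\gamma<0$ for some $X^\circ$. Let $\|X-X^\circ\|\le D_0$ and $\|\nabla f_i(X)\|\le G$, and put $\Lambda=\sum\lambda_i$. Convexity and (10) give

$$(1-\Lambda)\gamma\le\rho r+(\rho+\Lambda G)D_0.$$

Hence $\Lambda\ge\gamma/[2(\gamma+GD_0)]$ whenever $\rho(r+D_0)\le\gamma/2$. Dividing (10) by $\Lambda$ yields the Karush–Kuhn–Tucker conditions, with gradient error at most $\rho/\Lambda$ and complementarity error at most $\rho^2/(L\Lambda)$.

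**Remark 2.** The output of the method has passed an exact test of (1). Running the method independently $k$ times, each time for twice the number of calls in Theorem 1, therefore produces a verified point with probability at least $1-2^{-k}$. The current points always lie in $\Omega$. The trial points lie in $S$, but may violate the constraints $h_j\le0$.

**Remark 3.** The theorems count calls, not the work needed to solve (2) or to test (1). The lower bounds do not cover fixed dimension, or an oracle that returns an arbitrary linear combination of gradients in one call.

## CITED LITERATURE

[1] V. F. Dem'yanov, *On finding a minimax on a constrained set*, DAN (1970).

[2] D. M. Topkis, A. F. Veinott, SIAM J. Control, 5 (1967).

[3] B. N. Pshenichnyi, Kibernetika, No. 5 (1970).

[4] C. Cartis, N. I. M. Gould, Ph. L. Toint, SIAM J. Optim., 21 (2011).

[5] D. Drusvyatskiy, C. Paquette, Math. Program., 178 (2019).

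[6] D. Davis, D. Drusvyatskiy, SIAM J. Optim., 29 (2019).

[7] Z. Zhang, S. Sra, arXiv:2507.19465.

[8] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford, *Thinking inside the ball*, COLT (2021); *A whole new ball game*, arXiv:2311.10886.

[9] E. Gladin, A. Popova, G. Babinskii, arXiv:2609.32872.

[10] S. Pan, T. Zheng, J. Li, arXiv:2609.14235; W. Wu et al., arXiv:2610.16991.

[11] S. J. Reddi, A. Hefny, S. Sra, B. Póczos, A. Smola, ICML (2016); Z. Allen-Zhu, E. Hazan, ICML (2016).

[12] C. Fang, C. J. Li, Z. Lin, T. Zhang, NeurIPS (2018).

[13] R. Johnson, T. Zhang, NIPS (2013).

[14] K. L. Clarkson, E. Hazan, D. P. Woodruff, J. ACM, 59 (2012).

[15] A. S. Nemirovski, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Math. Program., 184 (2020).

[17] B. Woodworth, N. Srebro, NIPS (2016).
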